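# A Short Proof of the Linear Bound on the Price of Anarchy in the Global Game of Epidemic Prophylaxis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouveret and Mandel (2020) study a game in which $N$ agents pay to weaken the links of a network over which an epidemic spreads. Their main theorem concerns the global game, where any agent may invest in any link. It bounds the Price of Anarchy by $N$ plus a term proportional to the total weight of the network, assuming a complete network, equal initial infection probabilities and two non-degeneracy hypotheses. First, we prove without these assumptions that every equilibrium of the global game costs at most $N$ times the optimum. The proof uses one deviation per agent and no calculus. Second, we show that an intermediate inequality in their theorem is false under the hypotheses as printed. We prove it, and its analogue for the local game, under the link-by-link conditions that the original proofs use. Finally, for each $N\ge4$ and $\varepsilon>0$, we construct a game on a complete network whose Price of Anarchy exceeds $N-2-\varepsilon$.

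## 1 Introduction

An agent who pays to make a contact less contagious protects others as well as itself. Selfish agents may therefore buy too little protection, or buy it in the wrong place. The Price of Anarchy (PoA) measures the damage as the ratio of the social cost of the worst equilibrium to that of the optimum. This paper gives a short proof that the ratio is at most the number of agents when everyone may invest in every link.

We work in the susceptible/infected (SI) model of Bouveret and Mandel (2020), hereafter BM. Each agent suffers a loss that increases with its risk of infection by a given date, and can lower link weights at a linear cost. It may act on all links in the global game, and on its own links only in the local game. The main theorem of BM, recalled in Equation (4.1) below, bounds the PoA of the global game by an intermediate quantity, and then by $N$ plus a network-dependent term. Their proof differentiates a matrix exponential, argues that payoffs are concave, derives Karush–Kuhn–Tucker conditions for equilibria and optima, and converts marginal utilities into utilities.

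Our first result dispenses with all four steps. Any agent can carry out the socially optimal plan at its own expense, and at an equilibrium it does not gain by doing so. Adding these $N$ inequalities bounds the PoA of the global game by $N$. This removes both the extra term and the hypotheses of BM.

The intermediate bound cannot be proved as printed, since a game with three agents violates it. The original proof reads its hypotheses as explicit inequalities holding on every link. Under those inequalities we obtain the intermediate bound, and the bounds of BM for the local game, with their exact constants. We also show that the bound $N$ cannot be lowered by more than two when $N\ge4$.

Section 2 discusses earlier work and Section 3 recalls the model. Section 4 states the bounds and examines their limits. Section 5 concludes, and the proofs are in the Appendix.

## 2 Related literature

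The model and the statements we revisit are due to BM, who build on the approximation of SI dynamics by Lee et al. (2019). A revised version appeared as Bouveret and Mandel (2021). Our references and corrections concern the 2020 preprint, and we have not compared them with the journal text. Games in which agents protect nodes rather than links are studied by Aspnes et al. (2006), Omic et al. (2009) and Saha et al. (2014), among others.

The idea of our main proof comes from network design. Anshelevich et al. (2008) observe that the PoA of their connection game is at most the number of players, because each player could buy the whole optimal network. Summing deviations built from an optimum is also the principle of the smoothness method of Roughgarden (2015). Anshelevich et al. (2013) study related games in which players pay to cut links. We adapt the buy-the-optimum argument to the continuous losses and coupled constraints of BM, and know of no earlier application of it to their game. The averaging over links in Theorems 4.2 and 4.3 is a condensed form of BM's own computation.

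Our examples, but not our theorems, use the integral formula for the derivative of the matrix exponential (Higham, 2008, Section 10.2). Schweitzer (2023) discusses the use of this derivative to measure the importance of links.

## 3 The model

### 3.1 Notations

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, and let $\mathbb S^N(\mathbb R_+)$ be the set of symmetric $N\times N$ matrices with non-negative entries. Inequalities, minima and maxima of matrices are entrywise. We write $O$ for the null matrix, $\mathbf 1$ for the vector of ones, and $|D|:=\mathbf 1^\top D\mathbf 1$ for the sum of the entries of $D$.

### 3.2 Model outline

The network is connected, and its adjacency matrix $A\in\mathbb S^N(\mathbb R_+)$ has zero diagonal. The other data are a contagion rate $\beta>0$, a horizon $\bar t>0$, a cost parameter $\rho>0$, a non-zero vector $x_0\in[0,1)^N$ of initial infection probabilities, and weights $\delta_i\ge0$, not all zero. When the network is $B\in\mathbb S^N(\mathbb R_+)$, agent $i$ suffers the loss

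$$
f_i(B):=\delta_i\Big(\exp\big(\beta\bar t\,B\operatorname{diag}(\mathbf 1-x_0)\big)\operatorname{diag}(\mathbf 1-x_0)^{-1}x_0\Big)_i .
$$

This is the negative of the utility in BM, Equation (3.6). It is a power series in the entries of $B$ with non-negative coefficients, so

$$
0\le f_i(B)\le f_i(B')\qquad\text{whenever } O\le B\le B'. \tag{3.1}
$$

The network is *complete* if $a_{k,\ell}>0$ for all $k\ne\ell$. The game is *$(\alpha)$-homogeneous* if $x_0=\alpha\mathbf 1$ with $\alpha\in(0,1)$. In that case we set

$$
\tau:=\beta\bar t(1-\alpha),\qquad z_{i,k}(B):=\alpha\beta\bar t\,\delta_i\,(e^{\tau B})_{i,k},
$$

and the definition of $f_i$ reads

$$
\tau f_i(B)=\sum_{k\in\mathcal N}z_{i,k}(B). \tag{3.2}
$$

In the notation of BM, $z_{i,k}=\alpha\delta_iC_{i,k}$.

### 3.3 Nash Equilibrium and Social Optimum

In the *global game*, agent $i$ chooses an investment $D^i\in\mathbb S^N(\mathbb R_+)$. A profile is admissible if its total $D:=\sum_iD^i$ satisfies $D\le A$. In the *local game*, $D^i$ must also vanish outside row and column $i$. In both games, agent $i$ minimises

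$$
f_i(A-D)+\rho|D^i| .
$$

A *Nash Equilibrium* is an admissible profile at which no agent can lower this cost by an admissible change of its own investment.

The sum of the individual costs is the social cost

$$
S(D):=\sum_{i\in\mathcal N}f_i(A-D)+\rho|D| .
$$

It is positive: this is clear if $D\neq O$, and follows from connectedness if $D=O$. A *Social Optimum* $\hat D$ minimises $S$ over the compact set of symmetric matrices $O\le D\le A$.

We write $\check D$ (resp. $\bar D$) for the total investment at an equilibrium of the global (resp. local) game, and put

$$
\check B:=A-\check D,\qquad \bar B:=A-\bar D,\qquad \hat B:=A-\hat D .
$$

Then $\mathrm{PoA}^{\mathrm{Glo}}$ (resp. $\mathrm{PoA}^{\mathrm{Loc}}$) is the supremum of $S(\check D)/S(\hat D)$ (resp. $S(\bar D)/S(\hat D)$) over equilibria. We use no general existence theorem for equilibria.

## 4 Individual behaviour and social efficiency

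### 4.1 Upper bounds on the PoA

Theorem 4.1 of BM concerns an $(\alpha)$-homogeneous game on a complete network. It assumes that the worst equilibrium is not a Full Investment Equilibrium (one that suppresses every link), and that some optimum $\hat D$ is not a Null Investment Optimum (one that invests nothing). It asserts that

$$
\mathrm{PoA}^{\mathrm{Glo}}\ \le\ \frac{\frac{N^2}{2\tau}+|\check D|}{\frac{N}{2\tau}+|\hat D|}\ \le\ N+\frac{2\tau}{N}|A| . \tag{4.1}
$$

Our main result improves the final bound and needs none of these hypotheses.

**Theorem 4.1.** *Every Nash Equilibrium of the global game and every Social Optimum satisfy*

$$
S(\check D)\ \le\ S(\hat D)+(N-1)\rho|\hat D|\ \le\ N\,S(\hat D).
$$

*In particular, $\mathrm{PoA}^{\mathrm{Glo}}\le N$.*

The proof uses nothing about the losses except Equation (3.1). It therefore applies to any epidemic model in which losses are non-negative and weakening a link harms nobody.

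We turn to the middle term of Equation (4.1). In their proof, BM take their hypotheses to mean that, on every link $\{k,\ell\}$,

$$
z_{i,k}(\check B)+z_{i,\ell}(\check B)\le\rho\quad\text{for all } i\in\mathcal N, \tag{4.2}
$$

$$
\sum_{i\in\mathcal N}\big(z_{i,k}(\hat B)+z_{i,\ell}(\hat B)\big)\ge\rho . \tag{4.3}
$$

These are the negations, link by link, of the strict inequalities by which they define full investment (their Proposition 4.2, case (a)) and null investment (their Proposition 4.6, case (b)). With this reading the whole chain holds.

**Theorem 4.2.** *Consider an $(\alpha)$-homogeneous game on a complete network. The second inequality in Equation (4.1) always holds. The first holds if a worst Nash Equilibrium of the global game satisfies (4.2) and the Social Optimum satisfies (4.3), for all $k\ne\ell$.*

The same reading yields Theorem 4.2 of BM, on the local game. Put

$$
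K(B,B'):=\sum_{i\in\mathcal N}\sum_{k\ne i}\big(z_{i,k}(B)-z_{i,i}(B')\big),
$$

which corresponds to $\alpha\sum_iK_i$ in their notation.

**Theorem 4.3.** *Consider an $(\alpha)$-homogeneous game on a complete network with $N\ge3$. Assume that a worst Nash Equilibrium of the local game satisfies $z_{i,i}(\bar B)+z_{i,k}(\bar B)\le\rho$ for all $k\ne i$, and that (4.3) holds for all $k\ne\ell$. Then*

$$
\mathrm{PoA}^{\mathrm{Loc}}\le
\frac{\frac1{2\tau}\Big[N^2\rho+\frac{N-2}{N-1}K(\bar B,\bar B)\Big]+\rho|\bar D|}{\rho\Big[\frac N{2\tau}+|\hat D|\Big]}
\le N+\frac{(N-2)K(A,O)}{N(N-1)\rho}+\frac{2\tau}N|A| .
$$

*Moreover, $0\le\rho+z_{i,k}(\bar B)-z_{i,i}(\bar B)\le2\big(\rho-z_{i,i}(\bar B)\big)$ for all $k\neq i$.*

### 4.2 Role of the hypotheses and sharpness

Nothing in this subsection is used to prove the three theorems. We first show that the link-by-link conditions cannot be replaced by the printed hypotheses, and then that Theorem 4.1 is nearly sharp.

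Throughout, we take $\alpha=1/2$, $\beta\bar t=2$ and $\rho=1$, so that $\tau=1$ and $f_i(B)=\delta_i(e^B\mathbf 1)_i$. Let $\partial_{k\ell}$ denote the derivative with respect to the common value $b_{k,\ell}=b_{\ell,k}$. The derivative of the exponential at $B$ in a direction $E$ is $\int_0^1e^{uB}Ee^{(1-u)B}\,du$. Hence

$$
\partial_{k\ell}f_i(B)=\delta_i\int_0^1\Big[(e^{uB})_{i,k}\,(e^{(1-u)B}\mathbf 1)_\ell+(e^{uB})_{i,\ell}\,(e^{(1-u)B}\mathbf 1)_k\Big]du, \tag{4.4}
$$

which is non-decreasing in $B\ge O$. If $B$ is a clique on $m$ nodes with all weights equal to $b$, it has eigenvalue $(m-1)b$ on $\mathbf 1$ and $-b$ on $\mathbf 1^\perp$. Thus

$$
(e^{uB})_{i,k}=\tfrac1m\,e^{u(m-1)b}+\big(1_{\{i=k\}}-\tfrac1m\big)e^{-ub}. \tag{4.5}
$$

**Lemma 4.1.** *With these parameters, assume that $\partial_{k\ell}f_i(A)<2$ for every agent $i$ and every link $\{k,\ell\}$. Then the null profile is the unique Nash Equilibrium of both games.*

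**Example 4.1.** Let $A$ be the triangle with all weights equal to $2$, and let $\delta_i=e^{-3}$ for all $i$. Equations (4.4) and (4.5) give

$$
\partial_{k\ell}f_i(A)\le e^{-3}\int_0^1\Big(\tfrac23e^{4u}+\tfrac13e^{-2u}\Big)e^{4(1-u)}du<\frac{13e}{18}<2 .
$$

So the only equilibrium is the null profile, and its social cost is $3e$.

For an admissible $D$, let $s:=|A-D|/3$, so that $|D|=12-3s$. Jensen's inequality, applied in an orthonormal eigenbasis of $A-D$, gives $\mathbf 1^\top e^{A-D}\mathbf 1\ge3e^s$. Since $e^{s-3}\ge s-2$,

$$
S(D)\ge3e^{s-3}+12-3s\ge6 .
$$

Equality requires $s=3$, and it holds for $D=A/4$. Hence every optimum has $S(\hat D)=6$ and $|\hat D|=3$.

The equilibrium suppresses no link, and the optimum $A/4$ invests in every link, so the printed hypotheses hold. Yet

$$
\mathrm{PoA}^{\mathrm{Glo}}=\frac e2>1=\frac{9/2+0}{3/2+3},
$$

which contradicts the first inequality in Equation (4.1). The first inequality of Theorem 4.3 fails here too, since $K(A,A)<0$ by Equation (4.5).

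**Remark 4.1.** BM derive (4.2) and (4.3) from first-order conditions with marginal benefit $z_{i,k}+z_{i,\ell}$ and marginal cost $\rho$. The true marginal benefit is given by Equation (4.4), which differs in general because the matrices involved do not commute. The true marginal cost is $2\rho$, because $|D|$ counts each link twice. Example 4.1 exploits the latter discrepancy. We do not address variants of the middle term based on corrected first-order conditions. Theorem 4.1 is unaffected by either point.

**Remark 4.2.** In the local game, the final bound also needs more than the printed hypotheses. Take a triangle with weights so small that $(e^A)_{1,2}+(e^A)_{1,3}<2$, and let $\delta_2=\delta_3=0$. At an equilibrium, agents 2 and 3 invest nothing and agent 1 plays a best response, so the link $\{2,3\}$ survives. For large $\delta_1$ we have $S(A)<S(O)$, so no optimum is null. But $K(A,O)\to-\infty$ as $\delta_1\to\infty$, and the bound becomes negative.

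BM argue that linear growth is attained by applying their first-order conditions to symmetric games. The next result establishes linear growth independently of those conditions.

**Proposition 4.1.** *For every $N\ge4$ and $\varepsilon>0$, there is a $(1/2)$-homogeneous game on a complete network with $N$ agents that has a unique Nash Equilibrium and satisfies*

$$
\mathrm{PoA}^{\mathrm{Glo}}=\mathrm{PoA}^{\mathrm{Loc}}>N-2-\varepsilon .
$$

## 5 Conclusion

The linear bound in the global game rests on two facts: weakening links harms nobody, and each agent can buy the optimal plan at the planner's price. They give $\mathrm{PoA}^{\mathrm{Glo}}\le N$, and for $N\ge4$ the supremum of the PoA over global games with $N$ agents lies between $N-2$ and $N$. The intermediate bound of BM and their bounds for the local game hold under the link-by-link conditions of Section 4.1, but can fail under the printed hypotheses alone.

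## Appendix

**Proof of Theorem 4.1.** Fix an agent $i$. Let $R:=A-\sum_{j\ne i}\check D^j$ be the network that the other agents leave to it, so that $O\le R\le A$. The investment $\min(\hat D,R)$ is admissible for $i$ and costs at most $\rho|\hat D|$. It leaves the network

$$
\max(R-\hat D,O)\le A-\hat D=\hat B .
$$

This deviation is not profitable, so Equation (3.1) gives

$$
f_i(\check B)+\rho|\check D^i|\le f_i(\hat B)+\rho|\hat D| .
$$

Summing over $i$ yields $S(\check D)\le S(\hat D)+(N-1)\rho|\hat D|$. Finally, $\rho|\hat D|\le S(\hat D)$ because losses are non-negative. ∎

**Proof of Theorem 4.2.** The second inequality follows from $|\check D|\le|A|$ and $|\hat D|\ge0$.

For any $y\in\mathbb R^N$, the average of $y_k+y_\ell$ over the pairs $k\ne\ell$ is $\frac2N\sum_ky_k$. Averaging (4.2) and (4.3) over the links and using Equation (3.2) therefore gives

$$
f_i(\check B)\le\frac{N\rho}{2\tau}\quad\text{for all } i,\qquad\qquad \sum_{i\in\mathcal N}f_i(\hat B)\ge\frac{N\rho}{2\tau}.
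$$

Hence $S(\check D)\le\rho\big[\frac{N^2}{2\tau}+|\check D|\big]$ and $S(\hat D)\ge\rho\big[\frac N{2\tau}+|\hat D|\big]$. Dividing gives the first inequality. ∎

**Proof of Theorem 4.3.** Evaluate all the $z_{i,k}$ at $\bar B$. By Equation (3.2) and a comparison of coefficients,

$$
2\tau f_i(\bar B)=\frac N{N-1}\sum_{k\ne i}(z_{i,k}+z_{i,i})+\frac{N-2}{N-1}\sum_{k\ne i}(z_{i,k}-z_{i,i}).
$$

The first term on the right is at most $N\rho$. Summing over $i$ shows that the numerator in the statement is at least $S(\bar D)$, and in particular positive. The denominator is at most $S(\hat D)$, as in the previous proof. This gives the first inequality.

For the second, use $|\hat D|\ge0$, $|\bar D|\le|A|$ and $K(\bar B,\bar B)\le K(A,O)$. The last of these holds because each $z_{i,k}(B)$ is non-decreasing in $B$. The final assertion follows by rearranging $z_{i,i}+z_{i,k}\le\rho$ and using $z_{i,k}\ge0$. ∎

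**Proof of Lemma 4.1.** By monotonicity, $\partial_{k\ell}f_i(B)<2$ on every link whenever $O\le B\le A$. Whatever the others do, an investment $D^i\ne O$ thus lowers the loss of $i$ by strictly less than $2\sum_{k<\ell}d^i_{k,\ell}=|D^i|$, which is its cost. So $O$ is always the unique best response. ∎

**Proof of Proposition 4.1.** Keep the parameters of Section 4.2. Let $n:=N-2$ and $P:=\{3,\dots,N\}$, and fix $\theta\in(0,1)$ with $\theta n>n-\varepsilon$. We let a parameter $H>1$ tend to infinity, with $N$ and $\theta$ fixed.

Let $A_0$ consist of the link $\{1,2\}$, with weight $H$, and of a clique on $P$, with weights $(H-\sqrt H)/(n-1)$. Obtain $A$ by adding the $2n$ cross links between $\{1,2\}$ and $P$, each with weight $1/H$. Set

$$
\delta_1=\delta_2=0,\qquad \delta_i=\delta:=2\theta n\sqrt H\,e^{-H}\quad\text{for } i\in P .
$$

Fix $i\in P$. Then $f_i(A_0)=\delta e^{H-\sqrt H}=o(1/H)$. By Equation (4.4), $\partial_{k\ell}f_i(A_0)$ is zero on the link $\{1,2\}$ and at most $\delta e^{H-\sqrt H}$ on links inside $P$. On a cross link, Equations (4.4) and (4.5) give

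$$
\partial_{k\ell}f_i(A_0)=\delta\int_0^1\Big(\tfrac1n\,e^{u(H-\sqrt H)}+\mathcal O(1)\Big)e^{(1-u)H}du=2\theta+o(1). \tag{A-1}
$$

In the maximum row-sum norm, $\|A_0\|=H$ and $\|A-A_0\|\le N/H$. Expanding the exponential series gives, uniformly in $u\in[0,1]$,

$$
\|e^{uA_0}\|\le e^{uH},\qquad \|e^{uA}-e^{uA_0}\|\le e^{u(H+N/H)}-e^{uH}=\mathcal O(e^{uH}/H).
$$

Replacing $A_0$ by $A$ in Equation (4.4) therefore changes each derivative by $\mathcal O(\delta e^H/H)=o(1)$. As $\theta<1$, Lemma 4.1 applies for large $H$, and the null profile is the unique equilibrium of both games.

The derivatives are non-decreasing along the segment from $A_0$ to $A$. Hence Equation (A-1) gives $f_i(A)\ge\frac{2n}H\big(2\theta+o(1)\big)$ for each $i\in P$, and so

$$
S(O)\ge\frac{4\theta n^2+o(1)}H .
$$

On the other hand, a planner can remove the cross links, so

$$
S(\hat D)\le|A-A_0|+\sum_{i\in P}f_i(A_0)=\frac{4n+o(1)}H .
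$$

The PoA is thus at least $\theta n+o(1)$, which exceeds $N-2-\varepsilon$ for large $H$. ∎
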